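\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\e{\varepsilon}

\title{What proper scoring rules reveal about a forecaster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A single-event forecaster that is never certain of a falsehood is shown to be determined by its expected proper scores exactly when the outcome is a function of the forecast. The possible Murphy curves are characterized. For any finite number of outcomes, every loss of information is shown to have the same effect on all bounded proper scores as some miscalibration that loses no information.
\end{abstract}
\sloppy

\maketitle

A single-event scoring rule $(T,F)$ pays $T(x)$ for the forecast $x\in[0,1]$ if the event happens and $F(x)$ if it does not. As in~\cite{Pruss}, the payments are real, except that $-\infty$ is allowed at the endpoints, and no continuity is assumed. The rule is proper if for every $p\in[0,1]$ the function
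$$
x\mapsto pT(x)+(1-p)F(x)
$$
has a maximum at $p$, where $0\cdot(-\infty)=0$. Then $T$ is non-decreasing and $F$ is non-increasing~\cite{Schervish}, so both are bounded above.

A \emph{forecaster} is the joint law of a forecast $X\in[0,1]$ and an outcome $Y\in\{0,1\}$. We write $\mu_i(H)=P(X\in H,\,Y=i)$, and always assume that $\mu_1\{0\}=\mu_0\{1\}=0$, so that the forecaster is never certain of a falsehood. Its \emph{base rate} is $\pi=P(Y=1)$ and its \emph{score} is $\int T\,d\mu_1+\int F\,d\mu_0$. It is \emph{calibrated} if $P(Y=1\mid X)=X$. Call it \emph{clairvoyant} if $Y$ is almost surely a Borel function of $X$, that is, if $\mu_0$ and $\mu_1$ are mutually singular. Say that two forecasters \emph{tie} if their scores agree under every bounded proper rule, and are \emph{indiscernible} if their scores agree under every proper rule.

Much is known about when one forecaster scores at least as well as another under all bounded proper rules. For calibrated forecasters the answer is given by the convex order~\cite{Blackwell,DF}, so two distinct calibrated forecasters never tie. In general the comparison reduces to that of the \emph{Murphy curves}~\cite{Schervish,EGJK}
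$$
L(c)=(1-c)a(c)+c\,b(c),\qquad a(c)=\mu_1[0,c],\quad b(c)=\mu_0(c,1],
$$
where $0<c<1$. Kr\"uger and Ziegel~\cite{KZ} develop this criterion for uncalibrated forecasts, and Feng, Qian and Tang~\cite{FQT} give a transport formula for the largest gap between two curves. Dimitriadis et al.~\cite{DGJV} remark that the curve does not diagnose whether a forecaster lacks calibration or discrimination. I know of no earlier determination of which forecasters can be recovered from their scores, or of which curves occur when calibration is not assumed.

These questions are raised by the representation of $F$ in terms of $T$ due to Pruss~\cite{Pruss}: for every proper rule there is a constant $C$ such that\footnote{We use only the case $0<x<1$. It can be checked by noting that propriety makes $rT+F$ a convex function of the odds $r=x/(1-x)$, with subgradient $T$.}
\begin{equation}\label{eq:pruss}
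F(x)=C-\frac{xT(x)}{1-x}+\int_{1/2}^x\frac{T(u)}{(1-u)^2}\,du,\qquad 0<x<1.
\end{equation}
For a bounded rule this can be rearranged as
$$
xT(x)+(1-x)F(x)=(1-x)F(0)+\int_0^x T(u)\,\frac{1-x}{(1-u)^2}\,du,
$$
and each side is the score of a forecaster. Take $x=1/2$ and let the event be heads on a fair coin. On the left is someone who always says $1/2$. On the right is someone who has seen the coin, says $0$ on tails, and on heads announces odds drawn uniformly from $(0,1)$. One forecast is independent of the outcome and the other gives it away, yet they tie.

This note determines how far the phenomenon extends.

\begin{thm}\label{thm:ident}
A forecaster is indiscernible from no other forecaster if and only if it is clairvoyant. If it is clairvoyant and $0<X<1$ almost surely, then no other forecaster even ties with it.
\end{thm}

In particular, the empirical distribution of a finite record is determined by its mean scores exactly when no forecast value was followed by both outcomes.

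Next we describe the possible scores. Given $\pi\in[0,1]$ and any $L:(0,1)\to\R$, put
$$
K(x,y)=(x+y)L\Big(\frac{y}{x+y}\Big),\qquad K(x,\infty)=\pi x,\qquad K(\infty,y)=(1-\pi)y
$$
for $x,y\in(0,\infty)$. A \emph{staircase} is a sequence $(x_1,y_1),\dots,(x_k,y_k)$ of $k\ge1$ points of $(0,\infty]^2\setminus\{(\infty,\infty)\}$ with $x_1\ge\dots\ge x_k$ and $y_1\le\dots\le y_k$. Its \emph{weight} is
$$
\sum_{j=1}^kK(x_j,y_j)-\sum_{j=1}^{k-1}K(x_{j+1},y_j).
$$
For finite $x$ and $y$, let $B^*(x,y)$ be the infimum of the weights of the staircases ending at $(x,y)$.

\begin{thm}\label{thm:curve}
The function $L$ is the Murphy curve of a forecaster with base rate $\pi$ if and only if it is right-continuous, tends to $0$ at both endpoints, and gives every staircase a non-negative weight.

In that case, among these forecasters there is one whose forecast is stochastically largest. It is clairvoyant, and is given by
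$$
b(c)=\lim_{u\to c+}\frac{B^*(1-u,u)}{u},\qquad a(c)=\frac{L(c)-c\,b(c)}{1-c}.
$$
\end{thm}

\begin{cor}\label{cor:hide}
Every forecaster ties with a clairvoyant one. For every $\e>0$, it is also indiscernible from a forecaster whose outcome can be guessed from its forecast with probability of error less than $\e$.
\end{cor}

Staircases of bounded length do not suffice in Theorem~\ref{thm:curve}. For $\pi=1/2$ and $L_0(c)=\min(c,1-c)/2$ we have $K=\min(x,y)/2$, and by inclusion--exclusion the weight of a staircase is the largest of the values of $K$ occurring in it. So any $L$ with $|L-L_0|\le L_0/(2k)$ passes all tests of length at most $k$. Such an $L$ can be continuous and of unbounded variation, and then it is not a Murphy curve.

The last result covers the intermediate degrees of knowledge, and holds for any number $n\ge2$ of outcomes. Let $\Delta\subset\R^n$ be the probability simplex. A bounded proper rule is now a bounded Borel map $S:\Delta\to\R^n$ with $p\cdot S(p)\ge p\cdot S(q)$ for all $p,q\in\Delta$. A forecaster is the law of a pair $(X,Y)\in\Delta\times\{1,\dots,n\}$ with $X_Y>0$, and its score is $\E S_Y(X)$. Its \emph{recalibration} is the random vector $Z$ with $Z_i=P(Y=i\mid X)$, and it is calibrated if $Z=X$. For Borel probability measures on $\Delta$, write $\rho\preceq\lambda$ if $\int G\,d\rho\le\int G\,d\lambda$ for all continuous convex $G$. This is Blackwell's relation~\cite{Blackwell} of $\lambda$ being at least as informative as $\rho$.

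\begin{thm}\label{thm:bias}
The calibrated forecaster whose forecast has law $\rho$ ties with some forecaster whose recalibration has law $\lambda$ if and only if $\rho\preceq\lambda$.
\end{thm}

By Blackwell's theorem, a better informed agent can imitate a worse informed one by throwing information away. Theorem~\ref{thm:bias} says that she can match all his bounded proper scores at once while throwing nothing away: her credence can be read off from her report.

Calibration cannot be dropped here. Suppose a single-event forecaster always says $x$, where $0<x<\pi<1$. Comparing jumps of Murphy curves at $x$ shows that any forecaster tying with it has $\E[(Z-x)1_{X=x}]=\pi-x=\E[Z-x]$, where $Z=P(Y=1\mid X)$. If $Z>x$ almost surely, this forces $X$, and hence $Z$, to be constant.

Several ideas behind Theorem~\ref{thm:bias} come from elsewhere. For $n=2$ and $\rho$ a point mass, our forecast is the barycentre construction of Az\'ema and Yor~\cite{AY}, and the coin example is an instance of it. Hobson~\cite{Hobson} extended their construction to general initial laws on the line, in order to maximize the maximum of a martingale. We also use superpositions of paths as in~\cite{Smirnov}, an exchange of path segments in the spirit of~\cite{BCH}, and the Baire category method from differential inclusions~\cite{Cellina}.

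We begin with two single-event lemmas. Apart from the treatment of the endpoints, the first is essentially due to Schervish~\cite{Schervish}, and its proof uses Pruss's decomposition of $T$ into level sets. Write $r(x)=x/(1-x)$.

\begin{lem}\label{lem:tie}
Two forecasters tie if and only if they have the same base rate and Murphy curve. Their scores then agree under every proper rule with $T$ continuous at $1$ and $F$ continuous at $0$, such as the logarithmic rule. They are indiscernible if and only if in addition they agree on $P(X=0)$ and on $P(X=1)$.
\end{lem}

\begin{proof}
The bounded proper rules $(1,0)$ and $(-(1-c)1_{[0,c]},-c1_{(c,1]})$ have scores $\pi$ and $-L(c)$. The proper rules $(1_{\{1\}},-\infty\cdot1_{\{1\}})$ and $(-\infty\cdot1_{\{0\}},1_{\{0\}})$ have scores $P(X=1)$ and $P(X=0)$. So the conditions are necessary.

Let $(T,F)$ be proper. Subtracting constants changes the score by an amount depending only on $\pi$, so assume $T(1-)=F(0+)=0$. Let $I_t=\{x\in(0,1):T(x)<-t\}$, and let $J$ be the set of $t>0$ for which $I_t\ne\varnothing$. For $t\in J$, the set $I_t$ is $(0,c_t]$ or $(0,c_t)$ with $0<c_t<1$. On $(0,1)$ we have $T=-\int_J1_{I_t}\,dt$. Substituting in \eqref{eq:pruss} and using Fubini's theorem, we get
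$$
F(w)-F(x)=\int_J r(c_t)\big(1_{I_t}(w)-1_{I_t}(x)\big)\,dt,\qquad 0<w<x<1.
$$
As $w\to0+$, monotone convergence gives $F(x)=-\int_Jr(c_t)(1-1_{I_t}(x))\,dt$. By Tonelli's theorem the score is therefore
$$
T(1)P(X=1)+F(0)P(X=0)-\int_J\frac{L_t}{1-c_t}\,dt,
$$
where $L_t=L(c_t)$ if $c_t\in I_t$ and $L_t=L(c_t-)$ otherwise.

The first two terms vanish if $T$ is continuous at $1$ and $F$ at $0$. Bounded rules have this continuity, since propriety gives
$$
0\le p(T(1)-T(p))\le(1-p)(F(p)-F(1)),
$$
and similarly at $0$. The remaining claims follow.
\end{proof}

\begin{lem}\label{lem:raise}
A forecaster that is not clairvoyant is indiscernible from one with a strictly larger value of $\E X$.
\end{lem}

\begin{proof}
Let $(T,F)$ be proper and put $G(x)=xT(x)+(1-x)F(x)$. Applying \eqref{eq:pruss} to the proper rule $(F(1-\cdot),T(1-\cdot))$ gives
\begin{equation}\label{eq:trade}
G(x)=\frac xz\,G(z)+\int_x^zF(u)\,\frac{x}{u^2}\,du,\qquad 0<x<z<1.
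\end{equation}
Take $z=(1+x)/2$. The left side is the score of the calibrated forecaster $P_x$ that always says $x$. The weights on the right add up to $1$, so that side is the score of a forecaster $Q_x$ whose forecasts lie in $(x,z]$.

Since $\mu_0$ and $\mu_1$ are not mutually singular, their minimum $\nu$ is a non-zero measure, and it is carried by $(0,1)$. The given forecaster, as a measure, is at least $\int P_x\,d\nu(x)$. Replace this part of it with $\int Q_x\,d\nu(x)$. This strictly increases $\E X$. By \eqref{eq:trade}, which can be integrated because $T$ and $F$ are bounded above, it changes no score.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Lemma~\ref{lem:raise} shows that clairvoyance is necessary. Now let $\mu$ be clairvoyant, and suppose that $\tilde\mu$ ties with $\mu$ and satisfies
$$
\tilde\mu_0\{0\}\ge\mu_0\{0\},\qquad\tilde\mu_1\{1\}\ge\mu_1\{1\}.
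$$
By Lemma~\ref{lem:tie}, both remaining claims will follow if we show that $\tilde\mu=\mu$.

Put $\alpha(c)=(\mu_1-\tilde\mu_1)[0,c]$ and $\beta(c)=(\mu_0-\tilde\mu_0)[0,c]$. These are right-continuous and of bounded variation. We have $\alpha(0)=0$ and $\beta(0)\le0$, and $\alpha(1-)\ge0$ since the base rates agree. Equality of the Murphy curves says that $\alpha=r\beta$ on $(0,1)$. Hence, as measures there,
\begin{equation}\label{eq:diff}
d\alpha=r\,d\beta+\beta\,dr.
\end{equation}
Choose a Borel set $H$ with $\mu_0(H)=\mu_1(H^c)=0$. The restrictions of $d\beta$ to $H$ and of $d\alpha$ to $H^c$ are non-positive. By \eqref{eq:diff}, within $(0,1)$ we then have $d\beta\le0$ on $\{\beta\ge0\}$ and $d\alpha\le0$ on $\{\beta\le0\}$. Moreover, the jumps of $\alpha$ and $\beta$ at any point of $(0,1)$ have the same sign, so $\beta$ has no upward jumps there.

Suppose $\beta(c)>0$ for some $c\in(0,1)$. Let $c_0$ be the least $u\in[0,c]$ such that $\beta>0$ on $(u,c]$. Then $\beta(c_0)\ge\beta(c)>0$, so $c_0>0$. But then $\beta(c_0-)\ge\beta(c_0)>0$, contradicting the choice of $c_0$.

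Thus $\beta\le0$ on $(0,1)$, and so $\alpha$ is non-increasing there. As $\alpha(0+)=0\le\alpha(1-)$, we get $\alpha=0$ and hence $\beta=0$ on $(0,1)$. Together with the equality of the base rates, this gives $\tilde\mu=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Suppose $L$ comes from a forecaster with base rate $\pi$. Then $L$ is right-continuous, $L(0+)=\mu_1\{0\}=0$ and $L(1-)=\mu_0\{1\}=0$. For finite $x,y$ and $c=y/(x+y)$, put $A(x,y)=xa(c)$ and $B(x,y)=yb(c)$. Also put
$$
A(x,\infty)=\pi x,\qquad B(\infty,y)=(1-\pi)y,\qquad A(\infty,y)=B(x,\infty)=0.
$$
Then $K=A+B$, both summands are non-negative, $A$ is non-decreasing in $y$, and $B$ is non-decreasing in $x$. On any staircase we thus have
$$
K(x_{j+1},y_j)\le A(x_{j+1},y_{j+1})+B(x_j,y_j).
$$
Summing over $j$, the weight is at least $A(x_1,y_1)+B(x_k,y_k)\ge0$. This proves necessity, and also shows that
\begin{equation}\label{eq:max}
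B\le B^*.
\end{equation}

Conversely, assume the conditions, and put $A^*=K-B^*$ on $(0,\infty)^2$. Both $A^*$ and $B^*$ are positively homogeneous of degree one. The one-point staircase and the staircase $(\infty,y),(x,y)$ show that
$$
0\le B^*(x,y)\le\min(K(x,y),(1-\pi)y).
$$
If a staircase ends at $(x,y)$, then appending $(x',y')$ with $x'\le x$ and $y'\ge y$ adds $K(x',y')-K(x',y)$ to its weight. Taking $y'=y$ shows that $B^*$ is non-decreasing in $x$. Taking $x'=x$ and $y'$ finite shows that $A^*$ is non-decreasing in $y$. Taking $(x',y')=(x,\infty)$ and using the non-negativity of weights shows that $A^*(x,y)\le\pi x$.

Therefore $A^*(1,r(c))$ is a non-decreasing function of $c$ with values in $[0,\pi]$, and $B^*(1/r(c),1)$ is a non-increasing one with values in $[0,1-\pi]$. Let $a^*(c)$ and $b^*(c)$ be their limits from the right. By homogeneity and the right-continuity of $L$,
$$
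L(c)=(1-c)a^*(c)+c\,b^*(c).
$$
In particular $a^*(0+)=b^*(1-)=0$. So the measures of total masses $\pi$ and $1-\pi$ with $\mu_1[0,c]=a^*(c)$ and $\mu_0(c,1]=b^*(c)$ form a forecaster with curve $L$.

For any forecaster with this base rate and curve, \eqref{eq:max} and right-continuity give $b\le b^*$, and hence $a\ge a^*$. Since $P(X>c)=\pi-a(c)+b(c)$, the forecast we constructed is stochastically largest. By Lemmas~\ref{lem:tie} and~\ref{lem:raise}, the forecaster is clairvoyant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hide}]
The first claim follows from Theorem~\ref{thm:curve} and Lemma~\ref{lem:tie}. For the second, leave alone the part of the forecaster where $X\in\{0,1\}$, so that we may assume $0<X<1$. Fix $z\in(0,1)$. In the notation of the last proof, use $(a^*,b^*)$ on $(0,z)$ and $(a,b)$ on $[z,1)$. Since $a^*\le a$ and $b^*\ge b$, the resulting functions are monotone, and they define a forecaster with the same base rate and curve. It never says $0$ or $1$, because $b^*(0+)=1-\pi$ and $a(1-)=\pi$. Hence it is indiscernible from the original.

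Below $z$ its forecast determines the outcome. If we guess $Y=1$ whenever $X\ge z$, the probability of error is $b^*(z-)$, which tends to $0$ as $z\to1-$.
\end{proof}

The last proof uses two standard results. Strassen's theorem~\cite{Strassen} says that if $\rho\preceq\lambda$, then there is a \emph{dilation}: a Borel family $(\kappa_p)$ of probability measures on $\Delta$ such that $\kappa_p$ has mean $p$ and $\int\kappa_p\,d\rho(p)=\lambda$. The Jankov--von Neumann theorem~\cite[18.1 and 21.10]{Kechris} says that a Borel subset of a product of two Polish spaces contains the graph of a universally measurable function defined on its first projection. We give $\R^n$ the $\ell^1$ norm.

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
For a bounded proper rule $S$, put $G(w)=\sup_{q\in\Delta}w\cdot S(q)$ for $w\in\R^n$. This is a Lipschitz function, and the calibrated forecaster has score $\int G\,d\rho$. A forecaster with recalibration $Z$ has score $\E[Z\cdot S(X)]\le\E G(Z)$. Every maximum of finitely many linear functions agrees on $\Delta$ with such a $G$, and these maxima are uniformly dense in the continuous convex functions on $\Delta$. So $\rho\preceq\lambda$ is necessary.

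Now assume $\rho\preceq\lambda$. For a dilation $\kappa$, let $V_p$ be the linear span of the support of $\kappa_p$, which is also the range of the matrix $\int zz^{\mathsf T}\,d\kappa_p(z)$. A countable convex combination of dilations with positive coefficients is a dilation, and its spans contain those of each term. Combining a maximizing sequence, we can fix a dilation $\kappa$ that maximizes $\int\dim V_p\,d\rho$. Every other dilation $\kappa'$ then satisfies
\begin{equation}\label{eq:span}
\kappa'_p(V_p)=1\quad\text{for $\rho$-almost every }p,
\end{equation}
since otherwise $(\kappa+\kappa')/2$ would do better. Let
$$
D_0=\{p:\dim V_p\le2\},\qquad D_1=\Delta\setminus D_0.
$$

\smallskip
\emph{Step 1: a supply of ties.}
Call a probability measure $\theta$ on $[0,1]\times\Delta$ a \emph{schedule} if its first marginal is Lebesgue measure. The schedules form a compact space in the weak topology, which is metrized by the Wasserstein distance for the cost $|t-t'|+|z-z'|$. Write $\bar\theta$ for the second marginal, and put
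$$
\gamma_\theta(s)=\int_{[0,s]\times\Delta}z\,d\theta(t,z).
$$
This is a $1$-Lipschitz path starting at $0$, and $\gamma_\theta(s)/s\in\Delta$ for $s>0$. Since the sets $\{s\}\times\Delta$ are null, weak convergence of schedules implies pointwise, and hence uniform, convergence of their paths.

Given $\theta$, draw $(U,Z)$ from $\theta$ and set
$$
X=\gamma_\theta(U)/U.
$$
Then $\E[Z\mid U]=\dot\gamma_\theta(U)$. The law of $(X,Z)$ depends continuously on $\theta$, since the paths converge uniformly and $P(U<\delta)=\delta$ for every schedule.

For $0<u<1$, the function
$$
s\mapsto G(\gamma_\theta(s))-\gamma_\theta(s)\cdot S(\gamma_\theta(u)/u)
$$
is non-negative, and by propriety it vanishes at $u$. Its derivative at $u$ is therefore zero whenever the Lipschitz functions $\gamma_\theta$ and $G\circ\gamma_\theta$ are both differentiable there. Hence
\begin{equation}\label{eq:path}
\E[Z\cdot S(X)]=\int_0^1\dot\gamma_\theta(u)\cdot S(\gamma_\theta(u)/u)\,du=G(\gamma_\theta(1)).
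\end{equation}
For $n=2$ and a path with two legs parallel to the axes, this is the rearranged form of \eqref{eq:pruss} or its mirror image.

For $i=0,1$, let $\mathcal M_i$ be the set of finite measures $M$ on schedules such that $\theta\mapsto\gamma_\theta(1)$ carries $M$ to $\rho|_{D_i}$ and
$$
\int\bar\theta\,dM(\theta)=\int_{D_i}\kappa_p\,d\rho(p).
$$
This set is compact and metrizable. It is non-empty, as we see by using the product of Lebesgue measure and $\kappa_p$ for each $p\in D_i$. For $M\in\mathcal M_i$, the conditional averages of $\bar\theta$ given $\gamma_\theta(1)=p$, supplemented by $\kappa_p$ for $p\notin D_i$, form a dilation. So by \eqref{eq:span},
\begin{equation}\label{eq:inside}
\bar\theta\big(V_{\gamma_\theta(1)}\big)=1\quad\text{for $M$-almost every }\theta.
\end{equation}

Take any $M_0\in\mathcal M_0$ and $M_1\in\mathcal M_1$. Draw $\theta$ from $M_0+M_1$, then $(X,Z)$ as above, and finally $Y$ according to the probability vector $Z$. Then $Z$ has law $\lambda$. We have $X_Y>0$ almost surely, because each coordinate of $\gamma_\theta$ has derivative zero almost everywhere on its zero set. By \eqref{eq:path}, this forecaster ties with the calibrated one. It remains to choose $M_0$ and $M_1$ so that $Z$ is a function of $X$, for then $Z$ is the recalibration.

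\smallskip
\emph{Step 2: the choice of $M_0$.}
We find $M_0\in\mathcal M_0$ and a Borel map $g_0:\Delta\to\Delta$ with $Z=g_0(X)$ almost surely under $M_0$. This is trivial if $\rho(D_0)=0$. Otherwise, normalize the members of $\mathcal M_0$ to be probability measures during this step.

For $p\in D_0$, the set $V_p\cap\Delta$ is a point or a segment. By Fubini's theorem, there is a $v\in\R^n$ such that $z\mapsto v\cdot z$ is injective on this set for $\rho$-almost every $p\in D_0$. Let $M_0$ maximize the continuous function $\E[v\cdot X]$ on $\mathcal M_0$.

Let $q_\theta$ be the non-increasing quantile function of $v\cdot z$ under $\bar\theta$. Call $\theta$ \emph{sorted} if $v\cdot Z=q_\theta(U)$ almost surely under $\theta$. Any schedule can be sorted, in a Borel way and without changing $\bar\theta$, by replacing $U$ with
$$
\bar\theta\{z:v\cdot z>v\cdot Z\}+\xi\,\bar\theta\{z:v\cdot z=v\cdot Z\},
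$$
where $\xi$ is an independent uniform variable on $[0,1]$. Since $\{U\le s\}$ has probability $s$, we always have
$$
v\cdot\gamma_\theta(s)\le\int_0^sq_\theta(t)\,dt,
$$
with equality for sorted schedules. Conversely, if equality holds for all $s$, then $\E[v\cdot Z\mid U]=q_\theta(U)$ has the same law as $v\cdot Z$, and comparing second moments shows that $\theta$ is sorted. As the mean of $v\cdot X$ given $\theta$ is $\int_0^1v\cdot\gamma_\theta(s)\,ds/s$, sorting strictly improves every unsorted schedule. Thus \emph{every} maximizer is carried by sorted schedules.

For a sorted schedule, $v\cdot\gamma_\theta$ is concave and $v\cdot Z=v\cdot\dot\gamma_\theta(U)$. By \eqref{eq:inside} and the choice of $v$, we have $Z=\dot\gamma_\theta(U)$ almost surely under $M_0$.

Now let $(\theta,U)$ be drawn using $M_0$, and let $(\theta',U')$ be a conditionally independent copy of it given $X$. The two pairs are exchangeable, and
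$$
\gamma_\theta(U)/U=\gamma_{\theta'}(U')/U'=X.
$$
Define a schedule $\eta$ as follows. On $(U,1]\times\Delta$ it agrees with $\theta$. On $[0,U]\times\Delta$ it is $U/U'$ times the image of $\theta'|_{[0,U']\times\Delta}$ under $(t,z)\mapsto(tU/U',z)$. Then
$$
\gamma_\eta(s)=\begin{cases}(U/U')\,\gamma_{\theta'}(sU'/U)&\text{if }s\le U,\\ \gamma_\theta(s)&\text{if }s\ge U.\end{cases}
$$
Let $\zeta$ be $\eta$ with conditional probability $U'$, and $\theta$ otherwise. For a bounded Borel function $f$ on $\Delta^2$, put
$$
I(\theta,u)=\int_{(0,u]\times\Delta}f(\gamma_\theta(t)/t,z)\,d\theta(t,z).
$$
We have $I(\eta,1)-I(\theta,1)=(U/U')I(\theta',U')-I(\theta,U)$. So by exchangeability,
$$
\E[I(\zeta,1)-I(\theta,1)]=\E[U\,I(\theta',U')-U'I(\theta,U)]=0.
$$
Thus the law of $\zeta$ generates the same law of $(X,Z)$ as $M_0$ does. Since also $\gamma_\zeta(1)=\gamma_\theta(1)$, the law of $\zeta$ belongs to $\mathcal M_0$ and is another maximizer. As $U'>0$, it follows that almost surely $\eta$ is sorted and, by \eqref{eq:inside}, its path lies in $V_p$, where $p=\gamma_\theta(1)$.

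The derivatives $W'=\dot\gamma_{\theta'}(U')$ and $W=\dot\gamma_\theta(U)$ exist almost surely, and are the left and right derivatives of $\gamma_\eta$ at $U$. Both therefore lie in $V_p\cap\Delta$, and concavity gives $v\cdot W'\ge v\cdot W$. By exchangeability equality holds almost surely, and so $W'=W$ by the choice of $v$. But $W$ and $W'$ are conditionally independent and identically distributed given $X$. Hence $Z=W$ is almost surely a Borel function $g_0(X)$.

\smallskip
\emph{Step 3: the choice of $M_1$.}
For $M\in\mathcal M_1$ let
$$
\Phi(M)=\inf_g\E|Z-g(X)|,
$$
where $\theta$ is drawn from $M_0+M$ and $g$ ranges over the continuous maps $\Delta\to\R^n$. Allowing bounded Borel maps gives the same infimum. Being an infimum of continuous functions, $\Phi$ is upper semicontinuous. We will show that each open set $\{\Phi<\delta\}$ with $\delta>0$ is dense in $\mathcal M_1$. Baire's theorem then gives an $M_1$ with $\Phi(M_1)=0$. For this choice $Z$ is an $L^1$ limit of functions of $X$, and hence a function of $X$, as required.

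Fix $M\in\mathcal M_1$ and $0<\e<1$. Partition $\Delta$ into non-empty Borel cells $C_1,\dots,C_m$ of diameter at most $\e$, and pick $z_j\in C_j$. Choose disjoint countable dense sets $\Lambda_1,\dots,\Lambda_m$ of linear functionals on $\R^n$, with union $\Lambda$, such that:
\begin{enumerate}
\item[(i)] for $\rho$-almost every $p\in D_1$, any two members of $\Lambda$ have linearly independent restrictions to $V_p$;
\item[(ii)] under $M_0$, almost surely no member of $\Lambda$ vanishes at $X$.
\end{enumerate}
By Fubini's theorem, independent standard Gaussian sequences have all these properties with probability one. Put $g(x)=z_j$ if exactly one member of $\Lambda$ vanishes at $x$ and that member is in $\Lambda_j$. For all other $x$, put $g(x)=g_0(x)$. By (ii), $Z=g(X)$ almost surely under $M_0$.

Let $\theta$ be a schedule whose endpoint $p=\gamma_\theta(1)\in D_1$ satisfies (i) and for which $\bar\theta(V_p)=1$. This covers $M$-almost every $\theta$. I claim that there is a schedule $\tilde\theta$ within distance $5\e$ of $\theta$, with second marginal $(1-\e)\bar\theta+\e\kappa_p$, under which $\E|Z-g(X)|\le3\e$.

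Cut $[0,1]$ into finitely many intervals of length at most $\e$. Restrict $\theta$ to each product of an interval and a cell, and take second marginals. List the non-zero ones as $\sigma_1,\dots,\sigma_k$, in the order of the intervals. Given non-zero measures $\tau_0,\dots,\tau_{2k}$ with sum $\e\kappa_p$, form the list
$$
\tau_0,\quad(1-\e)\sigma_1+\tau_1,\quad\tau_2,\quad\dots,\quad(1-\e)\sigma_k+\tau_{2k-1},\quad\tau_{2k}.
$$
Let $\tilde\theta$ run through this list in order, giving each measure a time interval whose length is its mass, and using the normalized measure as the conditional law of $Z$ on that interval. Then $\tilde\theta$ has the required second marginal. A part of $\theta$ of mass $1-\e$ has been moved only in time, by at most $2\e$, and the rest has been moved at most $3$. So the distance from $\theta$ is at most $5\e$, however the $\tau_i$ are chosen.

The path of $\tilde\theta$ is a polygon in $V_p$ with vertices $0,w_1,\dots,w_{2k},p$, and $\sigma_i$ is used on the leg $[w_{2i-1},w_{2i}]$. Take
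$$
d\tau_i(z)=\Big(\frac{\e}{2k+1}+u_i\cdot z\Big)\,d\kappa_p(z),
$$
where the $u_i\in V_p$ are small and add up to zero. The map $u\mapsto\int(u\cdot z)z\,d\kappa_p(z)$ is an automorphism of $V_p$. So, starting from $u_i=0$, we can move $w_1,\dots,w_{2k}$ independently by any sufficiently small vectors in $V_p$.

Suppose $\sigma_i$ is carried by $C_j$. Since $\dim V_p\ge3$, some linear functional that is non-zero on $V_p$ vanishes at both $w_{2i-1}$ and $w_{2i}$. Approximating it by some $\ell\in\Lambda_j$, we can bring both points into $V_p\cap\ker\ell$ by an arbitrarily small move. By (i), the kernels of the other members of $\Lambda$ meet this space in countably many proper subspaces. A further small move within it puts $w_{2i}$ outside all of them. Each of those kernels then meets the leg in at most one point, so $g(X)=z_j$ at almost every time spent on the leg. The $k$ legs have separate pairs of vertices, so we can do this for all of them at once. Then $|Z-g(X)|\le\e$ with probability at least $1-\e$, and it never exceeds $2$. This proves the claim.

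The three requirements in the claim are Borel conditions on $(\theta,\tilde\theta)$, so $\tilde\theta$ can be chosen as a universally measurable function of $\theta$. Let $\tilde M$ be the image of $M$ under this function. Since $\kappa_p$ has mean $p$, the endpoints of the paths are unchanged. The integral of the second marginals is also unchanged, so $\tilde M\in\mathcal M_1$. We have $\Phi(\tilde M)\le3\e$, and $\tilde M\to M$ as $\e\to0$ because no schedule moves more than $5\e$. This is the density we needed.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AY} J. Az\'ema and M. Yor, Une solution simple au probl\`eme de Skorokhod, \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Math. 721, Springer, 1979, 90--115.

\bibitem{BCH} M. Beiglb\"ock, A. M. G. Cox and M. Huesmann, Optimal transport and Skorokhod embedding, \emph{Invent. Math.} 208 (2017), 327--400.

\bibitem{Blackwell} D. Blackwell, Equivalent comparisons of experiments, \emph{Ann. Math. Statist.} 24 (1953), 265--272.

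\bibitem{Cellina} A. Cellina, On the differential inclusion $x'\in[-1,+1]$, \emph{Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.} 69 (1980), 1--6.

\bibitem{DF} M. H. DeGroot and S. E. Fienberg, The comparison and evaluation of forecasters, \emph{The Statistician} 32 (1983), 12--22.

\bibitem{DGJV} T. Dimitriadis, T. Gneiting, A. I. Jordan and P. Vogel, Evaluating probabilistic classifiers: the triptych, arXiv:2301.10803.

\bibitem{EGJK} W. Ehm, T. Gneiting, A. Jordan and F. Kr\"uger, Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings, \emph{J. R. Stat. Soc. Ser. B} 78 (2016), 505--562.

\bibitem{FQT} Y. Feng, L. Qian and W. Tang, Is this predictor more informative than another? A decision-theoretical comparison, arXiv:2507.12094.

\bibitem{Hobson} D. G. Hobson, The maximum maximum of a martingale, \emph{S\'eminaire de Probabilit\'es XXXII}, Lecture Notes in Math. 1686, Springer, 1998, 250--263.

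\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KZ} F. Kr\"uger and J. F. Ziegel, Generic conditions for forecast dominance, arXiv:1805.09902.

\bibitem{Pruss} A. R. Pruss, A simple integral representation of single-event scoring rules, arXiv:2603.00750.

\bibitem{Schervish} M. J. Schervish, A general method for comparing probability assessors, \emph{Ann. Statist.} 17 (1989), 1856--1879.

\bibitem{Smirnov} S. K. Smirnov, Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows, \emph{St. Petersburg Math. J.} 5 (1994), 841--867.

\bibitem{Strassen} V. Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965), 423--439.

\end{thebibliography}

\end{document}
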